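# Prescribed Values and Jumps for Sophistication

Claude

*Autonomous unpublished manuscript*

## Abstract

Sophistication measures the structure in a string by the size of the smallest model whose two-part code is within a given slack of the optimum. Bloem, de Rooij and Adriaans showed that, with prefix functions as models, one programming language makes it bounded and another makes it equal to the prefix complexity $K(x)$, up to a constant. We show that, at any fixed slack, it can be made equal up to a constant to *any* function between $0$ and $K(x)$ that is computable from $x$ and $K(x)$. A restricted version holds for finite sets. For total functions, every language has strings on which one bit of slack takes the sophistication from almost $K(x)$ to a constant. For finite sets and total functions, letting the slack depend on the language and on the length $n$ of the data, up to $n/2$, does not restore invariance.

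These results concern self-delimiting model descriptions. In contrast, the undelimited variant of Antunes and Fortnow is invariant up to a constant factor, among faithful languages with sufficiently large fixed slacks.

## 1 Introduction

The Kolmogorov complexity of a string counts all of its information, whether pattern or accident. *Sophistication* is meant to count the pattern alone. The string is described by a model and an input to that model. The models whose description comes within $c$ bits of the optimum are the *candidates*, $c$ is the *slack*, and the sophistication is the size of the smallest candidate. The idea goes back to Kolmogorov, who used finite sets as models (see [6, 8]). The name and the use of total functions are due to Koppel [7].

Bloem, de Rooij and Adriaans [4] ask that such a measure be unbounded, differ unboundedly from Kolmogorov complexity, and depend only to a limited extent on the programming language, or *numbering*. Their main theorems exhibit two extremes for prefix models. Under one numbering all information is noise (underfitting), and under another all information is structure (overfitting). They leave open whether Vitányi's sophistication for total functions [9] is invariant. They also raise, without excluding it, the possibility that the slack could compensate for the numbering.

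We strengthen their theorems in three ways.

1. **Intermediate values can be prescribed.** For prefix models, every function between $0$ and $K(x)$ that is computable from $x$ and $K(x)$ is a sophistication, up to a fixed shift (Theorem 1). For finite sets, the sophistication can be raised to any total computable target that varies boundedly with $K(x)$ and does not exceed it (Theorem 2).
2. **Total functions do not escape.** Every numbering has strings whose sophistication falls from almost $K(x)$ to $O(1)$ when the slack grows by one bit. The position of this jump can be chosen to within a constant (Theorem 3).
3. **The slack cannot compensate.** For finite sets and for total functions, every numbering has a partner with which it disagrees almost maximally at every large length $n$, whatever slacks up to $n/2$ the two are given (Theorem 4).

The closest earlier results on jumps are the following. The shape theorem of Vereshchagin and Vitányi [8] implies that a logarithmic change of slack can change the sophistication by $n-O(\log n)$. Antunes, Bauwens, Souto and Teixeira [1] show, for undelimited programs, that raising a large slack $c$ by $O(\log c)$ can lower it by $3n/4$. They remark that instability under constant changes also holds for prefix complexity, so the bare failure of invariance at a fixed slack should be regarded as implicit in their work. Theorem 3 adds the one-bit width, the drop to a constant, and a precision independent of $c$. This last property is what makes Theorem 4 possible.

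We begin, in Section 3, with a positive result: the undelimited variant cannot fail in this way. The main theorems follow in Section 4.

## 2 Notation

We use the framework of [4], without the conditional argument of the models. Let $\mathbb B=\{0,1\}^*$. Logarithms are binary, and $\min\emptyset=\infty$. A *model* is a partial computable function $f:\mathbb B\to\mathbb B$, and $\ell_f(x)=\min\{|y|:f(y)=x\}$. We use three model classes:

- $\mathcal K$, the *prefix* functions, whose domain is prefix-free;
- $\mathcal F\subset\mathcal K$, the *uniform codes*, which are the surjections $\{0,1\}^{\lceil\log|A|\rceil}\to A$ onto finite nonempty sets $A$;
- $\mathcal T$, the total functions.

Fix a standard numbering $\phi$ of the models, indexed by strings. Every numbering below is *acceptable*: its indices can be translated computably to and from those of $\phi$. A numbering $\psi$ comes with an enumerable set $I_\psi$ of indices of prefix functions, containing an index for each prefix function. Let $\bar\imath$ be a computable prefix-free encoding of $i$, with $|\bar\imath|\ge|i|$. Define

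$$K^\psi(f)=\min\{|\bar\imath y|: i\in I_\psi,\ \psi_{\psi_i(y)}=f\},$$

$$L_f^\psi(x)=K^\psi(f)+\ell_f(x),\qquad L^\psi(x)=\min_{f\in\mathcal K}L_f^\psi(x).$$

**Definition 1 (Sophistication).** For a model class $\mathcal M$ and an integer $c$,

$$S_{\mathcal M}^{\psi,c}(x)=\min\{K^\psi(f): f\in\mathcal M,\ L_f^\psi(x)\le L^\psi(x)+c\}.$$

This is $S^{\mathcal M,\mathcal K,\psi,c}$ in [4, Definition 2].

Let $K$ be the prefix complexity of strings and finite sets on a fixed optimal machine. We use three standard facts [5, Chapter 3].

- *Kraft–Chaitin theorem.* Given enumerable requests $(z,m)$ of total weight $\sum 2^{-m}\le1$, one can effectively construct a prefix function whose domain consists of one codeword of length $m$, mapped to $z$, for each request. If the weight is merely finite, $K(z)\le m+O(1)$ holds for all requests.
- *Coding theorem.* A nonnegative lower semicomputable function of $x$ with finite sum is $O(2^{-K(x)})$.
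- *Counting theorem.* At most $2^{n-r+O(1)}$ strings $z$ of length $n$ have $K(z)\le n+K(n)-r$.

A *price list* $P$ is an enumerable set of entries $(i,\alpha)\in\mathbb B\times\mathbb N$ of finite weight $\sum2^{-\alpha}$. Such an entry lists the model $\phi_i$ at price $\alpha$. Let $P(f)$ be the least price at which $f$ is listed. The following lemma, proved in the appendix, is an exact form of the construction in [4, Lemma 2].

**Lemma 1.** Let $\psi$ be a numbering and $P$ a price list.

(a) There is a price list $P_\psi$ of weight at most $1$ with $P_\psi(f)=K^\psi(f)$ for all $f$. Moreover, $K^\psi(f)\le P(f)+O(1)$.

(b) For every integer $D\ge0$ there are a numbering $\xi$ and a constant $a$ such that, for all $f$,
$$K^\xi(f)=a+\min\{P(f),\,K^\psi(f)+D\}.$$

Obtain $\phi_i^*$ by enumerating the graph of $\phi_i$ and discarding each input that is a prefix or an extension of an input already kept. Then $\phi_i^*$ is prefix, and it equals $\phi_i$ if $\phi_i$ is prefix. For every price list $P$, the coding theorem gives

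$$\sum_{(i,\alpha)\in P}\ \sum_{y:\,\phi_i^*(y)=x}2^{-\alpha-|y|}=O(2^{-K(x)}).\tag{1}$$

In particular,

$$K(x)\le P(f)+\ell_f(x)+O(1)\qquad\text{for } f\in\mathcal K.\tag{2}$$

The *singleton* for $x$ is the uniform code of $\{x\}$. Listing it at every price $k\ge K(x)$, for every $x$, gives a price list. With (2) and Lemma 1(a), this shows that $L^\psi(x)=K(x)+O(1)$.

## 3 Undelimited indices

Antunes and Fortnow [2] measure a model by the length of its index, and charge nothing for separating the index from the input. With $C^\psi$ the plain complexity under $\psi$, their definition is

$$\operatorname{soph}^{\psi,c}(x)=\min\{|p|:\psi_p\in\mathcal T,\ |p|+\ell_{\psi_p}(x)\le C^\psi(x)+c\}.$$

Wasteful indices distort this quantity [4, Lemma 1]. We therefore restrict attention to *faithful* numberings, in which every model has an index no longer than its plain complexity plus a constant. Such numberings exist [4, Lemma 4]. In a faithful numbering, a model that a fixed algorithm constructs from a string $q$ has an index of length $|q|+O(1)$. Also, there is a $c_\psi$ such that the constant function with value $x$ always has an index of length at most $C^\psi(x)+c_\psi$.

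**Proposition 1 (Invariance up to a factor).** Let $\psi$ and $\xi$ be faithful. For all $x$, all $j\ge1$ and all $c\ge c_\xi$,

$$\operatorname{soph}^{\xi,c}(x)\le O(j^22^j)\cdot\big(\operatorname{soph}^{\psi,c+j}(x)+1\big),$$

where the hidden constant depends only on $\psi$ and $\xi$.

The proof stores bits of the input in the *length* of the index. This device is from [1, Lemma 4], where it is applied to the identity function. We apply it to an arbitrary model.

*Proof.* For $h\ge 1$, let $\hat h$ be the binary expansion of $h$ with every digit doubled, followed by $01$. We associate a model $\eta_q$ with each string $q$. Parse the binary expansion of $|q|$ as $1\,\hat h\,u\,\mathrm{bin}(s)$, with $|u|=h$. Write $q=pv$ with $|p|=s$, and let $\eta_q(z)=\psi_p(uvz)$. If the parsing fails, $\eta_q$ is nowhere defined. Choose $d$ so that $|C^\psi-C^\xi|\le d$ and every $\eta_q$ has a $\xi$-index of length at most $|q|+d$.

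Suppose that $s=\operatorname{soph}^{\psi,c+j}(x)$ is finite, witnessed by an index $p$ and an input $y$. Put $h=j+2d$. Let $r$ be the common length of the words $1\,\hat h\,u\,\mathrm{bin}(s)$ with $|u|=h$, and let $R=2^r=O(j^22^j(s+1))$.

If $|y|<2R$, then $C^\xi(x)\le2s+|y|+O(1)=O(R)$. The constant function with value $x$ then proves the claim.

Otherwise, let $u$ be the first $h$ bits of $y$, and let $N$ be the number with binary expansion $1\,\hat h\,u\,\mathrm{bin}(s)$. Since $s<N<R$ and $h<R$, we can write $y=uvz$ with $|v|=N-s$. The model $\eta_{pv}$ is total and maps $z$ to $x$. It has a $\xi$-index of length at most $N+d=O(R)$, and it is a candidate because

$$N+d+|z|=s+|y|-h+d\le C^\psi(x)+c-d\le C^\xi(x)+c.\qquad\square$$

Sophistication is nonincreasing in the slack. Hence, for fixed $c\ge c_\psi$ and $c'\ge c_\xi$,

$$\log\big(1+\operatorname{soph}^{\psi,c}(x)\big)=\log\big(1+\operatorname{soph}^{\xi,c'}(x)\big)+O(1).$$

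An exponential dependence on $j$ is necessary. By [1, Theorem 2 and its footnote], for large $c$ and any $\varepsilon>0$, raising the slack by $O(\log(c/\varepsilon))$ lowers the sophistication of infinitely many $x$ by $(1-\varepsilon)|x|$, from a value that is at most $|x|+O(1)$.

## 4 Between under- and overfitting

We return to Definition 1, where models have self-delimiting descriptions. Here no analogue of Proposition 1 holds.

**Theorem 1 (Prefix models).** Let $G$ be a partial computable integer-valued function such that $g(x)=G(x,K(x))$ is defined and satisfies $0\le g(x)\le K(x)$ for all $x$. For every $c\ge0$ there are a numbering $\xi$ and a constant $a$ such that

$$S_{\mathcal K}^{\xi,c}(x)=g(x)+a\qquad\text{for all }x.$$

The cases $g=0$ and $g=K$ are the underfitting and overfitting theorems of [4] for the class $\mathcal K$. We may equally well declare half of the information in every string to be structure. Or we may declare the primes to be pure structure and all other numbers pure noise.

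With finite sets, some strings have no simple candidate under any numbering, so there is a floor. Put

$$\lambda(x)=\min_{A\ni x}\{K(A)+\lceil\log|A|\rceil\}=K(x)+O(1),$$

$$s_c(x)=\min\{K(A):x\in A,\ K(A)+\lceil\log|A|\rceil\le\lambda(x)+c\}.$$

Thus $s_c$ is the usual set sophistication on the reference machine.

**Theorem 2 (Finite sets).** Let $G$ be a total computable integer-valued function with $0\le G(x,k)\le k$ and with $|G(x,k+1)-G(x,k)|$ uniformly bounded. Let $g(x)=G(x,K(x))$. For every $c\ge0$ there is a numbering $\xi$ such that, for every class $\mathcal F\subseteq\mathcal M\subseteq\mathcal K$,

$$S_{\mathcal M}^{\xi,c}(x)=\max\{s_c(x),g(x)\}+O(1)\qquad\text{for all }x.$$

The overfitting theorem of [4] for these classes is the case $G(x,k)=k$.

Both proofs group strings into models of the desired price and then make all other models expensive. Cutting an enumeration into blocks is a technique from [6]. Vovk [10, proof of Theorem 2] uses it to give most strings a well-fitting set whose complexity is bounded by a computable function of $K(x)$. We need to treat every string, with a target that depends on the string itself, and to exclude all simpler candidates. The following lemma removes the unlisted models.

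**Lemma 2.** Let $P$ list only prefix functions, and suppose that $\Lambda(x)=\min_f\{P(f)+\ell_f(x)\}$ is at most $K(x)+O(1)$. For every $c\ge0$ there are a numbering $\xi$ and a constant $a$ such that

$$S_{\mathcal M}^{\xi,c}(x)=a+\min\{P(f):P(f)+\ell_f(x)\le\Lambda(x)+c\}$$

for every class $\mathcal M\subseteq\mathcal K$ that contains the listed models.

*Proof.* Choose $D$ with $D+L^\phi(x)>\Lambda(x)+c$ for all $x$. Lemma 1(b), applied to $\phi$, gives

$$L^\xi_f(x)=a+\min\{P(f)+\ell_f(x),\ D+L_f^\phi(x)\}.$$

For prefix $f$, the second term exceeds $\Lambda(x)+c$. Hence $L^\xi(x)=a+\Lambda(x)$, and $f$ is a candidate exactly when $P(f)+\ell_f(x)\le\Lambda(x)+c$. In that case $K^\xi(f)=a+P(f)$. $\square$

*Proof of Theorem 1.* For each $\gamma\ge0$ we maintain a sequence of *bins* of level $\gamma$. A bin is a growing set of requests of weight at most $1$, so it defines a prefix function by the Kraft–Chaitin theorem. An index for this function is available as soon as the bin is opened, and we then list it at price $\gamma$.

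Enumerate the pairs $(x,k)$ with $k\ge K(x)$. These satisfy $\sum 2^{-k}\le2$. For each pair, do the following.

- List the singleton for $x$ at price $k$.
- If $G(x,k)$ halts with a value $\gamma\in\{0,\dots,k\}$, put the request $(x,\,k+c-\gamma)$ into the latest bin of level $\gamma$. If there is no such bin, or the request does not fit, open a new one.

Let $W_\gamma$ be the total weight of the requests of level $\gamma$, so that $\sum_\gamma2^{-\gamma}W_\gamma\le2$. Two consecutive bins of one level together weigh more than $1$. There are therefore at most $2W_\gamma+1$ bins of level $\gamma$, and the bins contribute at most

$$\sum_\gamma 2^{-\gamma}(2W_\gamma+1)\le6$$

to the weight of the list. So we have a price list.

The descriptions of $x$ created for the pair $(x,k)$ have total length $k$ for the singleton and $k+c$ for the bin. Hence $\Lambda(x)=K(x)$. The only bin description within $c$ of this is the one for $k=K(x)$, and its price is $g(x)$. The singletons have price at least $K(x)\ge g(x)$. Lemma 2 completes the proof. $\square$

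The computability hypothesis is necessary up to a bounded amount of advice, by a known argument (compare [3, Lemma 2.1 and Section 5]). Fix $\psi$ and $c\ge0$, and let $d$ bound $L^\psi-K$. By (1), only $O(1)$ triples $(i,\alpha,y)$ satisfy $(i,\alpha)\in P_\psi$, $\phi_i^*(y)=x$ and $\alpha+|y|\le K(x)+c+d$. They can be enumerated from $x$ and $K(x)$, and one of them has $\alpha=S_{\mathcal K}^{\psi,c}(x)$. So every such sophistication is computable from $x$, $K(x)$ and $O(1)$ further bits.

*Proof of Theorem 2.* Enumerate the pairs $(A,\alpha)$ with $\alpha\ge K(A)$. For each pair put $k=\alpha+\lceil\log|A|\rceil$, and partition $A$ into the sets

$$A_\gamma=\{x\in A:\max\{\alpha,G(x,k)\}=\gamma\},\qquad\alpha\le\gamma\le k.$$

Cut each $A_\gamma$ into blocks of size $2^{k-\gamma}$ and at most one smaller block. Take a uniform code for each block $B$. List it in $P'$ at price $\gamma$, and in $P$ at price $k-\lceil\log|B|\rceil\ge\gamma$. The pair $(A,\alpha)$ contributes at most

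$$\sum_{\gamma=\alpha}^k2^{-\gamma}\big(|A_\gamma|2^{\gamma-k}+1\big)\le|A|2^{-k}+2^{1-\alpha}\le3\cdot2^{-\alpha}$$

to the weight of either list. So both are price lists.

Each pair $(A,\alpha)$ with $x\in A$ places $x$ in exactly one block $B$, which describes $x$ under $P$ with total length exactly $k$. Hence $\Lambda=\lambda$.

Suppose that $k\le\lambda(x)+c$. Then $k=K(x)+O(1)$, so the level of $B$ is $\gamma=\max\{\alpha,g(x)\}+O(1)$. Applying (2) to $P'$ gives $K(x)\le\gamma+\lceil\log|B|\rceil+O(1)$. The price of $B$ in $P$ therefore satisfies

$$\gamma\le k-\lceil\log|B|\rceil\le\gamma+O(1).$$

The least $\alpha$ among these pairs is $s_c(x)$, and the result follows from Lemma 2. $\square$

This determines exactly which of these targets can be attained on a given set of strings.

**Corollary 1.** Let $g$ be as in Theorem 2 and let $X\subseteq\mathbb B$ be arbitrary. Some numbering and fixed slack give $S_{\mathcal F}=g+O(1)$ on $X$ if and only if some numbering and fixed slack give $S_{\mathcal F}\le g+O(1)$ on $X$.

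*Proof.* One direction is immediate. For the other, an index of a uniform code $f$ effectively determines its range $A$, so $K(A)\le K^\psi(f)+O(1)$. Hence $s_{c'}\le S^{\psi,c}_{\mathcal F}+O(1)$ for a large enough constant $c'$. Apply Theorem 2 with slack $c'$. $\square$

### 4.1 Jumps

Theorem 1 cannot hold for total functions. The identity describes $x$ in $|x|+O(1)$ bits, so under any numbering it is a candidate whenever $K(x)-|x|$ is large enough. We must look instead at strings whose complexity can be controlled to within a constant.

**Theorem 3 (Total functions).** For every numbering $\psi$ there is a constant $d$ with the following property. Let $b$ be a bit, and let $n,\sigma$ be integers with $\sigma\ge4$ and $n-\sigma-2\log\sigma\ge d$. Then there are a string $x$ of length $n$ beginning with $b$, and an integer $t$, such that $|K(x)-(n-\sigma)|\le d$, $|t-\sigma|\le d$, and

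$$S_{\mathcal T}^{\psi,c}(x)\ge n-\sigma-2\log\sigma-2\quad\text{for }c<t,$$

$$S_{\mathcal T}^{\psi,c}(x)\le d\quad\text{for }c\ge t.$$

As in [8, 1], we delete the strings that have good descriptions and follow the first survivor. In [1], the survivor is described by its parameters and the number of replacements, which costs $O(\log\sigma)$ extra bits. We avoid this cost by charging the replacements for all parameters to one Kraft sum.

*Proof.* Let $e=K^\psi(\mathrm{id})$. Fix $j\ge e$ so large that the entries of $P_\psi$ with price above $j$ have total weight at most $2^{-e-5}$. Write $m=n-\sigma$ and $w=2\lceil\log\sigma\rceil$.

For every $(n,\sigma,b)$ with $\sigma\ge4$ and $m\ge w$, run a process on the $2^{n-1}$ strings of length $n$ that begin with $b$. It deletes strings by two rules.

- **(D1)** When $K(z)<m$ is discovered, delete $z$.
- **(D2)** For each $(i,\alpha)\in P_\psi$ with $\alpha\le m-w$, wait until $\phi_i$ has halted on all inputs of length at most $n+e$. Then perform a single step. If $\alpha\le j$, delete all $\phi_i(y)$ with $\alpha+|y|\le n-5$. If $\alpha>j$, delete all $\phi_i(y)$ with $\alpha+|y|\le n+e$.

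Rule (D1) deletes at most $2^m\le2^{n-4}$ strings. The first case of (D2) deletes at most $\sum2^{n-4-\alpha}\le2^{n-4}$ strings, and the second at most $2^{n+e+1}2^{-e-5}=2^{n-4}$. So some string survives. The process always holds the first undeleted string, and it issues the request $(z,m)$ whenever it takes up a new string $z$. Let $x$ be the last string it holds.

We now bound the weight of the requests of all processes together. The initial requests weigh at most

$$2\sum_{\sigma\ge4}\ \sum_{m\ge w}2^{-m}\le4\sum_{\sigma\ge4}\sigma^{-2}.$$

Each entry acts at most once in each process, so the requests caused by (D2) weigh at most

$$2\sum_{\sigma\ge4}\ \sum_{(i,\alpha)\in P_\psi}\ \sum_{m\ge\alpha+w}2^{-m}\le4\sum_{\sigma\ge4}\sigma^{-2}.$$

A request caused by (D1) follows the loss of a held string $z$ with $K(z)<m$. The pair $(z,m)$ determines the process, so these requests weigh at most

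$$\sum_z\ \sum_{m>K(z)}2^{-m}\le1.$$

The total weight is finite. Together with (D1), this gives $m\le K(x)\le m+O(1)$, uniformly in $n$, $\sigma$ and $b$.

For $d\ge j+2$, the hypothesis of the theorem gives $m-w\ge j$. Let $E$ be the least value of $L_f^\psi(x)$ over total $f$ with $K^\psi(f)\le j$. The identity shows that $E\le n+e$. Since $x$ survives (D2), we have $E\ge n-4$, and every total $f$ with $j<K^\psi(f)\le m-w$ has $L_f^\psi(x)>n+e\ge E$.

Put $t=E-L^\psi(x)=\sigma+O(1)$. If $c\ge t$, the model attaining $E$ is a candidate, so the sophistication is at most $j$. If $c<t$, every candidate has $L_f^\psi(x)<E$, and therefore $K^\psi(f)>m-w$. $\square$

Both extremes of [4] now occur for total functions, on one and the same set of strings.

**Corollary 2.** There is a set $X$, with one string of each sufficiently large length, such that for every $c\ge0$ one numbering makes $S_{\mathcal T}$ bounded on $X$ at slack $c$, and another makes it equal to $K(x)+O(1)$ on $X$.

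*Proof.* Take the strings of Theorem 3 for a fixed $\psi$, with $\sigma=4$ and $b=0$. We apply Lemma 1(b) twice, with $D$ large.

First, list only the identity, at price $0$. It describes $x$ in $a+n$ bits, while $L^\xi(x)=a+D+L^\psi(x)\ge a+n$. So it is a candidate.

Second, for every $z$, list both the singleton and the constant function with value $z$ at all prices $k\ge K(z)$. Then $L^\xi(x)=a+K(x)$, and the constant function with value $x$ is a candidate of complexity at most $a+K(x)$. A candidate $f$ with $K^\xi(f)<a+K(x)$ must have $K^\xi(f)=a+D+K^\psi(f)$. Hence $L_f^\psi(x)\le K(x)+c-D<L^\psi(x)+t$, and Theorem 3 gives $K^\psi(f)\ge K(x)-O(1)$. $\square$

### 4.2 Adjusting the slack

So far, each new numbering was chosen after the slack. One might hope that choosing the slack after the numbering would undo the damage [4, Section 4.1]. The next theorem rules this out.

**Theorem 4 (No choice of slack).** Let $\mathcal M$ be $\mathcal T$ or $\mathcal F$. For every numbering $\psi$ there is a numbering $\xi$ with the following property. For all sufficiently large $n$, and all $c,c'\ge0$ with $\mu=\min\{c,c'\}\le n/2$, there is a string $x$ of length $n$ for which one of

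$$S_{\mathcal M}^{\psi,c}(x),\qquad S_{\mathcal M}^{\xi,c'}(x)$$

is at least $n-\mu-O(\log n)$, while the other is $O(1)$ if $\mathcal M=\mathcal T$ and $O(\log n)$ if $\mathcal M=\mathcal F$. The constants do not depend on $n$, $c$ or $c'$.

The large value may be infinite if a slack is too small to admit any candidate. Once the slacks exceed a constant, singletons or constant functions make both values finite.

*Proof.* Let $u(n)=0$ for $\mathcal T$ and $u(n)=K(n)$ for $\mathcal F$. Theorem 3, and its analogue for finite sets (Lemma 3 in the appendix), give a constant $d$ with the following property. For large $n$, each bit $b$ and $d\le\sigma\le2n/3$, some $x$ of length $n$ beginning with $b$ satisfies:

- $K(x)\ge n+u(n)-\sigma-d$;
- at slacks up to $\sigma-d$, its sophistication under $\psi$ is at least $n-\sigma-O(\log n)$;
- at slacks from $\sigma+d$ on, its sophistication under $\psi$ is at most $u(n)+d$.

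We make literal descriptions cheap for the strings that begin with $1$. For $\mathcal T$, list the function $y\mapsto1y$ at price $0$. For $\mathcal F$, list its restriction to $\{0,1\}^{n-1}$ at every price $k\ge K(n)$, for each $n\ge1$. Let $\xi$ come from Lemma 1(b), with $D$ to be chosen below.

Suppose first that $c'\le c-2d$. Take $b=0$ and $\sigma=c'+d$. Since $c\ge\sigma+d$, the value $S_{\mathcal M}^{\psi,c}(x)$ is small. No listed model outputs $x$, so

$$S_{\mathcal M}^{\xi,c'}(x)=a+D+S_{\mathcal M}^{\psi,c'}(x)\ge n-\mu-O(\log n).$$

Suppose now that $c'>c-2d$. Take $b=1$ and $\sigma=c+d\le\mu+3d$. Then $S_{\mathcal M}^{\psi,c}(x)\ge n-\mu-O(\log n)$. The listed model $h$ that outputs $x$ has $K^\xi(h)\le a+u(n)$ and $L_h^\xi(x)\le a+u(n)+n-1$. On the other hand,

$$L^\xi(x)\ge a+\min\{u(n)+n-1,\ D+L^\psi(x)\}.$$

Since $c'>\sigma-3d$, we have $L^\psi(x)+c'\ge n+u(n)-O(1)$, with a constant independent of $D$. Choose $D$ larger than this constant. Then $L_h^\xi(x)\le L^\xi(x)+c'$, and so $S_{\mathcal M}^{\xi,c'}(x)\le a+u(n)$. $\square$

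## 5 Discussion and conclusion

For prefix models, underfitting and overfitting are two members of a much larger family. Any division of the information into structure and noise that can be computed from a shortest program is the division made by some numbering. Finite sets impose a floor, above which the targets of Theorem 2 remain free. Total functions restrict this freedom further, but they still allow a constant in one language to become almost all of the information in another. For both of these classes, adjusting the slack to the language and the length does not help.

These results support the skepticism of [4] about Definition 1, but they do not show that every definition must fail. By Proposition 1, the sophistication of Antunes and Fortnow has a well-defined order of magnitude among faithful numberings at large fixed slacks. A longer undelimited index can store more information in its length, so a few bits of lost slack can be recovered by enlarging the model by a constant factor. Whether this quantity measures structure is a separate matter, and the objection of [4, Section 4.2] concerning strings of low depth is unaffected.

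## A Appendix

*Proof of Lemma 1.* (a) For each $i\in I_\psi$ and $y\in\operatorname{dom}\psi_i$, list the $\phi$-translation of the index $\psi_i(y)$ at price $|\bar\imath y|$. The strings $\bar\imath y$ form a prefix-free set, so this list $P_\psi$ has weight at most $1$.

Given $P$, the Kraft–Chaitin theorem provides a prefix function that, for each $(i,\alpha)\in P$, maps a string of length $\alpha+O(1)$ to a $\psi$-index of $\phi_i$. This function has an index in $I_\psi$, which proves the inequality.

(b) Let $Q$ consist of the entries of $P$, together with those of $P_\psi$ with their prices raised by $D$. Choose an integer $\beta\ge0$ such that $Q$ has weight at most $2^\beta$. Let $h$ be the prefix function for the requests $(i,\alpha+\beta)$, where $(i,\alpha)\in Q$.

For a parameter $d\ge2$, put $r(i)=0^{d+|\bar\imath|}1i$ and define

$$\xi_\epsilon=r\circ h,\qquad\xi_{r(i)}=\phi_i,\qquad I_\xi=\{\epsilon\}\cup r(I_\phi).$$

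All other indices denote the nowhere defined function. This numbering is acceptable, and its translation $\tau_d$ into $\phi$ is computable uniformly in $d$.

The shortest description of $f$ of the form $\bar\epsilon y$ has length exactly $a+Q(f)$, where $a=|\bar\epsilon|+\beta$. Any other description has the form $\overline{r(i)}y$, where $i\in I_\phi$ and $\tau_d(\phi_i(y))$ is a $\phi$-index of $f$. Its length is at least $d+|\bar\imath y|$. The entries

$$\big(\tau_d(\phi_i(y)),\ |\bar\imath y|+2\lceil\log d\rceil\big),\qquad d\ge2,\ i\in I_\phi,\ y\in\operatorname{dom}\phi_i,$$

form a single price list. By (a),

$$Q(f)\le K^\psi(f)+D\le|\bar\imath y|+2\log d+O(1),$$

with a constant independent of $d$ and $f$. For large $d$ we therefore have $a+Q(f)\le d+|\bar\imath y|$, and so $K^\xi(f)=a+Q(f)$. $\square$

**Lemma 3 (Jumps for finite sets).** For every numbering $\psi$ there is a constant $d$ with the following property. For each bit $b$, each $n\ge d$ and $d\le\sigma\le2n/3$, some $x$ of length $n$ beginning with $b$ has $|K(x)-(n+K(n)-\sigma)|\le d$ and

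$$S_{\mathcal F}^{\psi,c}(x)\ge n-\sigma-3\log n-1\quad\text{for }c\le\sigma-d,$$

$$S_{\mathcal F}^{\psi,c}(x)\le K(n)+d\quad\text{for }c\ge\sigma+d.$$

*Proof.* Fix one simulation of all computations. An entry $(i,\alpha)\in P_\psi$ becomes *active* when $\phi_i$ is first seen to halt on all strings of some length $\ell$. It then *covers* the outputs on these strings, at length $\alpha+\ell$. Each entry becomes active at most once. By the Kraft–Chaitin theorem, a string $z$ covered at length $k$ has $K(z)\le k+O(1)$. By the counting theorem, we can thus fix $e$ such that, for every $n$, fewer than $2^{n-1}$ strings of length $n$ either have complexity at most $n+K(n)-e$ or are covered at length at most $n+K(n)-e$.

Let $w=\lceil3\log n\rceil$. For every $(n,m,b)$ with $w\le m\le2n$, run a process on the strings of length $n$ that begin with $b$. Let $v$ be the current upper approximation to $K(n)$. A string $z$ is *forbidden* if $K(z)<m$ has been discovered, or if an active entry of price at most $m-w$ covers it at length at most $n+v-e$. Whenever the process holds no permitted string and one is available, it takes up such a string $z$ and requests $(z,m)$.

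A decrease of $v$ forbids nothing new. So every request after the first is preceded by a loss of the held string, caused by an activation or by a discovery that $K(z)<m$. At most $2^{m-w}$ entries have price at most $m-w$. The initial requests and those due to activations therefore weigh at most

$$\sum_n2(2n+1)2^{1-w}<\infty.$$

The remaining requests weigh at most $\sum_z\sum_{m>K(z)}2^{-m}\le1$. Hence every held string has complexity at most $m+O(1)$.

Take $m=n+K(n)-\sigma$. For large $d$ we have $\sigma\ge e$ and $w\le m\le2n$. By the choice of $e$, this process ends with a permitted string $x$, and $K(x)=m+O(1)$.

Every uniform code $f$ with $K^\psi(f)\le m-w$ has $L_f^\psi(x)>n+K(n)-e=m+\sigma-e$. For large $d$, it is not a candidate when $c\le\sigma-d$, which gives the first bound. A fixed choice of uniform code for $\{0,1\}^n$ has complexity at most $K(n)+O(1)$ and describes $x$ in at most $m+\sigma+O(1)$ bits. It is a candidate when $c\ge\sigma+d$, which gives the second. $\square$
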